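\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{petz}{Petz's theorem}
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Chentsov's theorem for quantum states\\ without a Riemannian hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Chentsov and Petz determine the Riemannian metrics on classical and quantum state spaces that are contracted by all channels. Both assume that information is a quadratic form. We replace this assumption by additivity over independent systems. For tangent vectors at faithful states of finite-dimensional quantum systems, we find all real-valued functions that are additive and cannot be increased by a channel, without assuming continuity or homogeneity. Each has a unique decomposition of L\'evy--Khintchine type. Its Gaussian part is zero or one of Petz's metrics, and the rest is a mixture of the values and asymptotic slopes of one log-partition function. It follows that a non-zero, monotone, absolutely homogeneous length that obeys any composition law for independent systems is a Petz metric, a multiple of Hilbert's projective metric, or a multiple of one explicit Finsler metric for each exponent $1<p<2$. We also obtain the optimal rate at which channels can convert independent copies of one tangent vector exactly into copies of another.
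\end{abstract}

\section{Introduction}

Chentsov's theorem says that, up to scale, the Fisher information is the only Riemannian metric on probability distributions that respects sufficient statistics \cite{Chentsov,Ay,Bauer}. Morozova and Chentsov \cite{MC} asked for its quantum counterpart, and Petz \cite{Petz} found that uniqueness fails: there is one monotone metric for each positive, symmetric operator monotone function. These metrics are now called the quantum Fisher informations.

All of these results start from an inner product on each tangent space. Monotonicity has a statistical meaning, namely that processing data cannot create information. It is much less clear why information should obey the parallelogram law. Dowty \cite{Dowty} gave a proof of Chentsov's theorem for exponential families that suggests a reason. He treated passage to independent and identically distributed (IID) copies as a basic invariance and used the central limit theorem to reduce to a normal distribution, whose rotational symmetry then fixes the metric. He assumed a Riemannian metric, the factor $n$ by which it grows under $n$-fold extension, and a weak form of continuity at the normal distribution. Earlier, Matsumoto \cite{Mat10} had characterised the classical Fisher information without an inner product, from monotonicity, asymptotic additivity and an asymptotic continuity axiom. For quantum states, he showed that a monotone extension of the Fisher information lies between the smallest and largest Petz metrics \cite{Mat05}. This does not make it one of them.

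These results leave a basic question open. If we ask only that information should add over independent systems and should not be increased by channels, what can it be?

We answer this question for tangent vectors $u=(\rho,X)$ at faithful states of finite-dimensional systems. Put $L=\rho^{-1/2}X\rho^{-1/2}$. Theorem \ref{T:main} says that the real-valued, additive, monotone functions are exactly
\[
F(u)=g(u)+\int_{\R\setminus\{0\}}\log\tr e^{\log\rho+tL}\,m(dt)+c_+\lambda_{\max}(L)+c_-\lambda_{\max}(-L).
\]
Here $g$ is zero or the quadratic form of a Petz metric, $m$ is a positive measure that integrates $\min(t^2,|t|)$, and $c_\pm\ge0$. All of these are determined by $F$. There are three main consequences, in the same setting.

First, an additive monotone function that is homogeneous of degree two in $X$ is automatically a quadratic form. So the Riemannian hypothesis in the theorems of Chentsov and Petz can be derived from additivity and scaling.

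Second, quantum non-uniqueness is confined to the term $g$, because $m$ and $c_\pm$ can be read off from classical systems. Suppose that a non-zero, monotone, absolutely homogeneous length on tangent vectors obeys some rule that gives the length of a product in terms of the lengths of its factors. Theorem \ref{T:lengths} shows that the rule must be $\ell^p$ addition with $1\le p\le2$. For each $p<2$ there is exactly one such length up to scale, as in Chentsov's original theorem.

Third, the Petz metrics and the log-partition function determine the rate at which IID copies of one tangent vector can be converted, with no error, into IID copies of another (Theorem \ref{T:rate}). This also describes the monotone functions that are additive only over identical copies, which is the form of additivity used in \cite{Dowty}.

The closest classification results are those of Mu, Pomatto, Strack and Tamuz for additive divergences between classical distributions \cite{MPST1} and for additive statistics of random variables \cite{MPST2}. Our treatment of commuting matrices follows their method. Additive quantum R\'enyi divergences are studied in the recent preprint \cite{QRenyi}. That is a different problem, since the product of the pairs $(\rho,\rho+X)$ and $(\sigma,\sigma+Y)$ contains a term $X\otimes Y$ that the product of tangent vectors lacks, and we do not use its results. The main new step here is a unitary that moves the typical fluctuations of an IID extension and its large deviations onto two independent systems. Additivity can then be applied to the two parts, and this takes the place of a continuity axiom.

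Sections \ref{S:metrics} and \ref{S:scores} introduce the quantities in the formula above, and Section \ref{S:assumptions} states our assumptions. The main theorem is proved in Section \ref{S:main} and its consequences in Section \ref{S:ext}. Section \ref{S:discussion} contains an informal account of the proof and the limitations of the result. The commutative case is in the appendix.

\section{The quantum Fisher information metrics}
\label{S:metrics}

A state is a positive semi-definite complex matrix $\rho$ of trace one, and it is faithful if it is invertible. We write $\rho(A)=\tr\rho A$. A \emph{tangent vector} is a pair $u=(\rho,X)$, where $\rho$ is a faithful state of any finite size and $X$ is a traceless Hermitian matrix of the same size. We put $au=(\rho,aX)$ for $a\in\R$, and we call $u$ zero if $X=0$.

A channel is a completely positive, trace-preserving linear map. For $u=(\rho,X)$ and $v=(\sigma,Y)$, write $u\succeq v$ if some channel $\Phi$ satisfies $\Phi(\rho)=\sigma$ and $\Phi(X)=Y$. The product of $u$ and $v$ is given by the Leibniz rule,
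\[
u\otimes v=(\rho\otimes\sigma,\;X\otimes\sigma+\rho\otimes Y),
\]
and $u^{\otimes n}$ is the $n$-fold IID extension of $u$. Clearly $u\otimes v\succeq u$, and $u\succeq v$ implies $u\otimes w\succeq v\otimes w$.

In a basis where $\rho$ is diagonal with entries $p_j$, define
\[
g_s(u)=\sum_{j,k}\frac{|X_{jk}|^2}{sp_j+(1-s)p_k},\qquad 0\le s\le1 .
\]
Then $g_s=g_{1-s}$. The cases $s=1/2$ and $s=0$ are the symmetric and right logarithmic derivative Fisher informations. If $X$ commutes with $\rho$, every $g_s(u)$ is the classical Fisher information. We use the following form of the main result of \cite{Petz}.

\begin{petz}
For each faithful state $\rho$ of each size $d$, let $K_\rho$ be an inner product on the complex $d\times d$ matrices, depending continuously on $\rho$. Then $K_{\Phi(\rho)}(\Phi(A),\Phi(A))\le K_\rho(A,A)$ for all $\rho$, all $A$ and all channels with $\Phi(\rho)$ faithful if and only if
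\[
K_\rho(A,A)=\int_{[0,1]}\sum_{j,k}\frac{|A_{jk}|^2}{sp_j+(1-s)p_k}\,\nu(ds)
\]
for some non-zero, finite, positive measure $\nu$.
\end{petz}

Petz writes the coefficient of $|A_{jk}|^2$ as $1/(p_kf(p_j/p_k))$ with $f$ operator monotone. The form above comes from L\"owner's integral representation of $t/f(t)$; see also \cite{LR}.

In particular, $u\succeq v$ implies $g_s(u)\ge g_s(v)$. Also $g_s(u\otimes v)=g_s(u)+g_s(v)$. Indeed, $g_s(u)=\tr XA$ where $s\rho A+(1-s)A\rho=X$. This solution has $\rho(A)=0$, and the solution for a product has the form $A\otimes1+1\otimes B$, so the cross terms vanish.

\section{Scores and their exponential families}
\label{S:scores}

\subsection{Scores}

We call $L=\rho^{-1/2}X\rho^{-1/2}$ the \emph{score} of $u=(\rho,X)$, and we write $u=[\rho,L]$. The scores at $\rho$ are the Hermitian matrices with $\rho(L)=0$. In this notation,
\[
[\rho,L]\otimes[\sigma,M]=[\rho\otimes\sigma,\;L\otimes1+1\otimes M].
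\]
So $u^{\otimes n}=[\rho_n,L_n]$, where $\rho_n=\rho^{\otimes n}$ and $L_n$ is the sum of the copies of $L$ on the $n$ factors.

A \emph{Markov map} from $\rho$ to $\sigma$ is a unital, completely positive map $\Psi$ with $\sigma(\Psi(A))=\rho(A)$ for all $A$. The usual substitution
\[
\Phi(A)=\sigma^{1/2}\,\Psi(\rho^{-1/2}A\rho^{-1/2})\,\sigma^{1/2}
\]
shows that $[\rho,L]\succeq[\sigma,M]$ if and only if $\Psi(L)=M$ for some Markov map.

We write $\|A\|$ for the operator norm and $\|A\|_2=\rho(A^*A)^{1/2}$, where the state will be clear from the context. Markov maps contract both norms, the second by the Schwarz inequality. Conjugation by a unitary that commutes with $\rho$ is a Markov map that preserves both norms. Multiplication on either side by a projection that commutes with $\rho$ does not increase $\|\cdot\|_2$.

\subsection{Classical tangent vectors}

If $L$ commutes with $\rho$, we call $[\rho,L]$ \emph{classical}. It is then a random variable $U$ with mean zero on a finite probability space, and products correspond to sums of independent variables. Recall that $U$ dominates $V$ in the convex order if $\E(U-a)_+\ge\E(V-a)_+$ for all real $a$. In this case there is a coupling with $\E(U\mid V)=V$ \cite{Strassen}. Conditional expectation, preceded by restriction to the diagonal, is then a Markov map, so $U\succeq V$. In particular, only the law of a classical vector matters. The \emph{coin} $z$ is the classical vector that takes the values $\pm1$ with equal probability.

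\begin{lemma}
\label{L:order}
Let $u=[\rho,L]$.
\begin{enumerate}
\item[(a)] If $U$ is the outcome of measuring $L$ in the state $\rho$, then $az\succeq U\succeq u$ for every $a\ge\|L\|$.
\item[(b)] If $\rho=\sum_i\pi_i\omega_i$ is a finite mixture of states, and $V$ takes the value $\omega_i(L)$ with probability $\pi_i$, then $u\succeq V$.
\item[(c)] If $u$ is non-zero, then $u\succeq az$ for some $a>0$, and each tangent vector $v$ satisfies $u^{\otimes n}\succeq v$ for some $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among variables with mean zero in a given interval, the one supported on the endpoints is largest in the convex order. This gives $az\succeq U$. The Markov maps $f\mapsto f(L)$ and $A\mapsto(\omega_i(A))_i$ give the rest of (a) and (b).

For (c), apply (b) to a mixture of two states with $\omega_1(L)\ne0$. The resulting two-point variable dominates $az$ for small $a$. If $S_n$ is a sum of an odd number $n$ of coins, then conditioning on its sign gives $z^{\otimes n}\succeq(\E|S_n|)z$. Since $\E|S_n|\to\infty$, part (a) finishes the proof.
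\end{proof}

The relation $U\succeq u$ is Matsumoto's reverse estimation \cite{Mat05}.

\subsection{The log-partition function}

The quantum exponential family through $\rho$ with canonical statistic $L$ consists of the states proportional to $\exp(\log\rho+tL)$. By the Gibbs variational principle, its log-partition function is
\begin{equation}
\label{E:psi}
\psi_u(t)=\log\tr\exp(\log\rho+tL)=\max_\omega\,\{t\,\omega(L)-D(\omega\|\rho)\},
\end{equation}
where $\omega$ ranges over states and $D(\omega\|\rho)=\tr\omega(\log\omega-\log\rho)$. For a classical vector, $\psi_u$ is the cumulant generating function. Its asymptotic slopes are
\[
\lambda_\pm(u)=\lim_{t\to\pm\infty}\psi_u(t)/|t|=\lambda_{\max}(\pm L).
\]

The first expression in (\ref{E:psi}) shows that $\psi_{u\otimes v}=\psi_u+\psi_v$. The second shows that $\psi_u(t)$ is non-negative, convex in $L$, and $|t|$-Lipschitz in $L$ for the operator norm. It also shows that $u\succeq v$ implies $\psi_u\ge\psi_v$. Indeed, a Markov map from $\rho$ to $\sigma$ satisfies $D(\omega\circ\Psi\|\rho)\le D(\omega\|\sigma)$, by the monotonicity of relative entropy.

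Since $\psi_z(t)=\log\cosh t$, it is convenient to put
\[
k_u(t)=\psi_u(t)/\log\cosh t,\qquad k_u(0)=\psi_u''(0),\qquad k_u(\pm\infty)=\lambda_\pm(u).
\]
Then $k_u$ is continuous on $[-\infty,\infty]$, and $k_z=1$. Note that $\log\cosh t$ is comparable to $\min(t^2,|t|)$.

\section{Additivity and monotonicity conditions}
\label{S:assumptions}

Let $F$ be a real-valued function on the set of all tangent vectors.

\begin{assumption}
For all tangent vectors $u$ and $v$:
\begin{enumerate}
\item[A1] $F(u\otimes v)=F(u)+F(v)$.
\item[A2] If $u\succeq v$ then $F(u)\ge F(v)$.
\end{enumerate}
\end{assumption}

We make no regularity assumption. The following lemma supplies the regularity that we need.

\begin{lemma}
\label{L:convex}
Under (A1) and (A2), $F$ is non-negative and vanishes on zero vectors. For each $\rho$, the function $L\mapsto F[\rho,L]$ is convex and continuous.
\end{lemma}

\begin{proof}
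Every vector dominates every zero vector. So $F$ takes a single value on zero vectors, and this is its minimum. By (A1), the value is $0$. Exchanging the two factors of $[\rho,L]\otimes[\rho,M]$ with probability $1/2$ gives
\[
F[\rho,L]+F[\rho,M]\ge2F[\rho,(L+M)/2].
\]
By Lemma \ref{L:order}(a), $F[\rho,\cdot\,]$ is locally bounded. A locally bounded, midpoint convex function is convex and continuous.
\end{proof}

The next result is proved in Appendix \ref{S:classical}. It requires $F$ to be defined only on classical vectors.

\begin{proposition}
\label{P:classical}
Under (A1) and (A2), there is a unique finite positive measure $\mu$ on $[-\infty,\infty]$ such that $F(U)=\int k_U\,d\mu$ for all classical $U$.
\end{proposition}

\begin{remark}
Assumption (A1) gives Dowty's IID condition $F(u^{\otimes n})=nF(u)$, and (A2) gives invariance under sufficient statistics. Each is stronger than his corresponding condition. In exchange, we do not assume bilinearity, homogeneity or continuity.
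\end{remark}

\begin{remark}
Additivity over identical copies is not enough for the theorem below. The function $\max(g_0,2g_{1/2})$ is monotone, homogeneous of degree two and additive over identical copies, but it is not a quadratic form. Corollary \ref{C:iid} describes what the weaker condition allows.
\end{remark}

\section{The main theorem}
\label{S:main}

\begin{theorem}
\label{T:main}
A real-valued function $F$ on tangent vectors at faithful, finite-dimensional states satisfies (A1) and (A2) if and only if
\begin{equation}
\label{E:LK}
F(u)=\int_{[0,1/2]}g_s(u)\,\nu(ds)+\int_{\R\setminus\{0\}}\psi_u(t)\,m(dt)+c_+\lambda_+(u)+c_-\lambda_-(u),
\end{equation}
where $\nu$ is a finite positive measure, $m$ is a positive measure with $\int\min(t^2,|t|)\,m(dt)<\infty$, and $c_\pm\ge0$. This representation is unique. The values of $F$ on classical vectors determine $m$, $c_\pm$ and the total mass of $\nu$.
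\end{theorem}

\begin{proof}
Sections \ref{S:metrics} and \ref{S:scores} show that (\ref{E:LK}) is finite and satisfies (A1) and (A2). Conversely, let $F$ satisfy these assumptions and take $\mu$ from Proposition \ref{P:classical}. For every tangent vector $u$, put
\[
c=\mu(\{0\}),\qquad J(u)=\int_{[-\infty,\infty]\setminus\{0\}}k_u\,d\mu,\qquad G(u)=F(u)-J(u).
\]
Then $J$ has the form of the last three terms of (\ref{E:LK}), with $m(dt)=\mu(dt)/\log\cosh t$ and $c_\pm=\mu(\{\pm\infty\})$. So $J$ satisfies (A1) and (A2). Hence $G$ is additive and, by Lemma \ref{L:convex}, continuous on each tangent space. On classical vectors, $G=c\Var$. We must show that $G$ is monotone and quadratic.

Throughout the proof, $0<\delta\le1$. Constants denoted by $C$ do not depend on $n$ or $\delta$. The symbols $O$ and $o$ refer to $n\to\infty$, and they may depend on $\delta$ and on any other fixed parameters.

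\medskip
\emph{Claim 1: Let $E_n$ be scores at faithful states $\sigma_n$, with $\|E_n\|=O(\sqrt n)$. Then
\begin{equation}
\label{E:small}
F[\sigma_n,E_n]\le c\|E_n\|_2^2+o(n).
\end{equation}
If also, for large $n$, $\|E_n\|_2\le C\delta\sqrt n$ and $N_n$ are scores with $F[\sigma_n,2N_n]\le Cn$, then
\begin{equation}
\label{E:perturb}
\bigl|F[\sigma_n,N_n+E_n]-F[\sigma_n,N_n]\bigr|\le C\delta n+o(n).
\end{equation}}

For $a\ge1$ we have $\log\cosh at\le a^2\log\cosh t$. Also $k_{az}(t)/a^2\to0$ as $a\to\infty$ for each $t\ne0$, including $t=\pm\infty$. So $J(az)=o(a^2)$ by dominated convergence. Let $U_n$ be the outcome of measuring $E_n$. By Lemma \ref{L:order}(a),
\[
F[\sigma_n,E_n]\le F(U_n)=c\|E_n\|_2^2+J(U_n)\le c\|E_n\|_2^2+J(\|E_n\|z),
\]
which proves (\ref{E:small}).

Now omit the state and the index $n$. Convexity and non-negativity give
\[
F[N\pm E]-F[N]\le\delta F[N\pm E/\delta]\le\tfrac\delta2\bigl(F[2N]+F[\pm2E/\delta]\bigr),
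\]
and convexity also gives $F[N]-F[N+E]\le F[N-E]-F[N]$. Applying (\ref{E:small}) to $\pm2E_n/\delta$ proves (\ref{E:perturb}).

\medskip
Fix $u=[\rho,L]$, and let $p_j$ be the eigenvalues of $\rho$. A \emph{$\delta$-truncation} of $u$ is a sequence of scores $M_n$ at $\rho_n$ such that
\[
\|M_n\|=O(\sqrt n),\qquad\limsup_{n\to\infty}n^{-1/2}\|L_n-M_n\|_2\le\delta.
\]

We will decompose matrices by frequency. Work in a basis where $\rho_n$ is diagonal with entries $q_j$. For $\xi\in\R$, let $A^{(\xi)}$ be the part of $A$ that consists of the entries $A_{jk}$ with $\log(q_j/q_k)=\xi$, and call $\xi$ a frequency of $A$ if $A^{(\xi)}\ne0$. The matrix $A^{(\xi)}$ is the mean over $r\in\R$ of $e^{-i\xi r}\rho_n^{ir}A\rho_n^{-ir}$, so $\|A^{(\xi)}\|\le\|A\|$. Multiplying $A$ by a matrix that commutes with $\rho_n$ creates no new frequencies.

The frequencies of $L_n$ lie in the finite set $\Omega=\{\log(p_j/p_k)\}$, which does not depend on $n$. Since $\|A\|_2^2=\sum_{j,k}|A_{jk}|^2q_k$, we have
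\begin{equation}
\label{E:adjoint}
\|A^*\|_2\le C\|A\|_2\quad\text{if the frequencies of $A$ lie in $\Omega$.}
\end{equation}

\medskip
\emph{Claim 2: There are a $\delta$-truncation $M_n$ of $u$ and unitaries $W_n$ that commute with $\rho_n\otimes\rho_n$, such that $T_n=L_n-M_n$ has its frequencies in $\Omega$, and
\begin{equation}
\label{E:split}
W_n(L_n\otimes1)W_n^*=T_n\otimes1+1\otimes M_n+E_n,
\end{equation}
where $\|E_n\|=O(\sqrt n)$, $\|E_n\|_2\le\delta\sqrt n$ and $\|T_n\|_2\le\delta\sqrt n$.}

The matrix $S=\sum_{\xi\in\Omega}(L_n^{(\xi)})^*L_n^{(\xi)}$ commutes with $\rho_n$. It satisfies $\rho_n(S)=n\rho(L^2)$, and $L_n^2\le|\Omega|S$ by the Cauchy--Schwarz inequality. Let $B\ge1$, let $Q$ be the spectral projection of $S$ for $[0,Bn]$, and put $Q^\perp=1-Q$. Then $Q$ commutes with $\rho_n$, and
\[
\|L_nQ\|^2\le|\Omega|Bn,\qquad\rho_n(Q^\perp)\le C/B.
\]
In the state $\rho_n$, the observable $L_n$ is a sum of bounded IID variables with mean zero, so $\rho_n(L_n^4)\le Cn^2$. Therefore
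\begin{equation}
\label{E:tail}
\|L_nQ^\perp\|_2^2=\rho_n(Q^\perp L_n^2)\le\rho_n(Q^\perp)^{1/2}\rho_n(L_n^4)^{1/2}\le CB^{-1/2}n.
\end{equation}
Put $T=Q^\perp L_nQ^\perp$ and $M=L_n-T=L_nQ+QL_nQ^\perp$. Then $\|T\|_2\le CB^{-1/4}\sqrt n$, and $\|M\|=O(\sqrt n)$ for fixed $B$.

Let $\Sigma$ exchange two copies of the $n$-fold system, and let $\Pi=Q\otimes Q$. Define
\[
W_n=\Pi\Sigma+(1-\Pi).
\]
Since $\Sigma$, $\Pi$ and $\rho_n\otimes\rho_n$ commute, $W_n$ is a unitary that commutes with $\rho_n\otimes\rho_n$. Conjugation by $W_n$ fixes $T\otimes1$, because $\Pi$ annihilates this matrix on both sides. It also takes $QMQ\otimes Q$ to $Q\otimes QMQ$. So
\[
W_n(L_n\otimes1)W_n^*=T\otimes1+1\otimes M+E_n,\qquad E_n=W_nRW_n^*-\Sigma R\Sigma,
\]
where
\[
R=M\otimes1-QMQ\otimes Q=(QL_nQ^\perp+Q^\perp L_nQ)\otimes1+QL_nQ\otimes Q^\perp .
\]
We have $\|R\|\le2\|M\|$. By (\ref{E:adjoint}), (\ref{E:tail}) and the bound on $\rho_n(Q^\perp)$, we also have $\|R\|_2\le CB^{-1/4}\sqrt n$. The same bounds hold for $E_n$, up to a factor of two.

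Finally put $T_n=T-\rho_n(T)$ and $M_n=M+\rho_n(T)$. The two constants cancel in (\ref{E:split}), and $|\rho_n(T)|\le\|T\|_2$. Taking $B$ large in terms of $\delta$ proves the claim.

\medskip
\emph{Claim 3: $\limsup_n n^{-1}F[\rho_n,T_n]\le J(u)+4c\delta^2$.}

We construct a classical vector that dominates $[\rho_n,T_n]$. Fix $w>2\max\Omega$. For a matrix $A$ with frequencies in $\Omega$, put
\[
A'=\sum_{\xi\in\Omega}\frac{A^{(\xi)}}{1-|\xi|/w}.
\]
This operation takes scores to scores. With $u'=[\rho,L']$, we have $[\rho_n,L_n']=(u')^{\otimes n}$. Moreover $\|T_n'\|_2\le2\delta\sqrt n$ and $\|T_n'-L_n'\|\le2|\Omega|\,\|M_n\|=O(\sqrt n)$.

Choose $a$ uniformly from $[0,w)$, and divide the real line into the intervals $[a+jw,a+(j+1)w)$ with $j\in\mathbb Z$. The spectral projections of $\log\rho_n$ for these intervals divide the space into blocks. Let $P_a$ be the Markov map that deletes all entries between different blocks. Two points at distance $|\xi|\le w$ lie in the same interval with probability $1-|\xi|/w$, so
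\[
\E\,P_a(T_n')=T_n .
\]
Let $V_n$ be obtained by choosing $a$ and then measuring $P_a(T_n')$ in the state $\rho_n$. Only finitely many maps $P_a$ occur, so $V_n$ takes finitely many values. The Markov map $f\mapsto\E f(P_a(T_n'))$ shows that $V_n\succeq[\rho_n,T_n]$. Also $\Var V_n\le\|T_n'\|_2^2\le4\delta^2n$.

Let $H_a$ be obtained from $\log\rho_n$ by rounding each eigenvalue down to the left endpoint of its interval. Then $H_a\le\log\rho_n$ and $\rho_n\le e^we^{H_a}$. Since $H_a$ is scalar on each block, it commutes with $P_a(T_n')$. Hence
\begin{align*}
\tr\rho_ne^{tP_a(T_n')}&\le e^w\tr e^{H_a+tP_a(T_n')}\\
&\le e^w\tr e^{\log\rho_n+tP_a(T_n')}\le e^w\tr e^{\log\rho_n+tT_n'},
\end{align*}
where the last step is the monotonicity of $\psi$. Average over $a$ and use the Lipschitz property of $\psi$. For some $b$ that is independent of $n$ and $t$, we get
\begin{equation}
\label{E:mgf}
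\psi_{V_n}(t)\le w+b\sqrt n\,|t|+n\psi_{u'}(t).
\end{equation}
Thus $\limsup_nk_{V_n}(t)/n\le k_{u'}(t)$ for every $t\ne0$, including $t=\pm\infty$.

The functions $k_{V_n}/n$ are also uniformly bounded. For $|t|\ge n^{-1/2}$, this follows from (\ref{E:mgf}), since $w+b\sqrt n|t|\le(w+b)n\min(t^2,|t|)$. Taking $t=\pm n^{-1/2}$ in (\ref{E:mgf}) shows that $\E\exp(|V_n|/\sqrt n)=O(1)$. The inequality $e^{\theta y}\le1+\theta y+\theta^2e^{|y|}$, valid for $|\theta|\le1$, then gives $\psi_{V_n}(t)=O(nt^2)$ uniformly for $|t|\le n^{-1/2}$.

The reverse Fatou lemma now gives
\[
\limsup_n\frac{F[\rho_n,T_n]}n\le\limsup_n\frac{c\Var V_n+J(V_n)}n\le4c\delta^2+J(u').
\]
As $w\to\infty$ we have $L'\to L$, so $J(u')\to J(u)$. This proves the claim.

\medskip
\emph{Claim 4: $\liminf_nn^{-1}F[\rho_n,T_n]\ge J(u)$.}

We use typical projections, as in proofs of the quantum Stein lemma \cite{HP}. Let $\tau$ be a faithful state of the same size as $\rho$. Let $\Pi_1$ be the spectral projection of $\tau^{\otimes n}$ for eigenvalues at most $\exp(n\tau(\log\tau)+n^{2/3})$. Let $\Pi_2$ be that of $\rho_n$ for eigenvalues at least $\exp(n\tau(\log\rho)-n^{2/3})$. By Chebyshev's inequality, both have probability tending to $1$ in the state $\tau^{\otimes n}$. So the state $\omega_n$ obtained by normalising $\Pi_2\Pi_1\tau^{\otimes n}\Pi_1\Pi_2$ differs from $\tau^{\otimes n}$ by $o(1)$ in trace norm. For large $n$, it follows that
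\[
\omega_n\le2e^{nD(\tau\|\rho)+2n^{2/3}}\rho_n,\qquad\omega_n(T_n)=n\tau(L)+o(n).
\]
The second statement uses $\|L_n\|=O(n)$ and $\|L_n-T_n\|=O(\sqrt n)$.

Do this for faithful states $\tau_1,\dots,\tau_r$, and give the resulting states the weights
\[
\pi_i=(4r)^{-1}\exp\bigl(-nD(\tau_i\|\rho)-2n^{2/3}\bigr).
\]
Their weighted sum is at most $\rho_n/2$, so one more state completes it to a mixture equal to $\rho_n$. Lemma \ref{L:order}(b) gives a classical vector $U_n\preceq[\rho_n,T_n]$, and
\begin{align*}
\liminf_n\psi_{U_n}(t)/n&\ge\max_{i\le r}\bigl(t\tau_i(L)-D(\tau_i\|\rho)\bigr)_+,\\
\liminf_n\lambda_\pm(U_n)/n&\ge\max_{i\le r}\bigl(\pm\tau_i(L)\bigr)_+ .
\end{align*}
Apply Fatou's lemma to the inequality $F[\rho_n,T_n]\ge F(U_n)\ge J(U_n)$. Then let $r\to\infty$, with $(\tau_i)$ dense in the faithful states. By (\ref{E:psi}), the right-hand sides above increase to $\psi_u(t)$ and $\lambda_\pm(u)$. Monotone convergence proves the claim.

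\medskip
\emph{Claim 5: Every $\delta$-truncation $\widetilde M_n$ of $u$ satisfies
\begin{equation}
\label{E:bulk}
\limsup_n\bigl|n^{-1}F[\rho_n,\widetilde M_n]-G(u)\bigr|\le C\delta,
\end{equation}
where $C$ depends only on $F$ and $u$.}

Let $N_n$ be the left-hand side of (\ref{E:split}), regarded as a score at $\rho_n\otimes\rho_n$. By (A1) and (A2), the value of $F$ on $N_n$ is $nF(u)$ and its value on $2N_n$ is $nF(2u)$. Its value on $N_n-E_n$ is $F[\rho_n,T_n]+F[\rho_n,M_n]$. So (\ref{E:perturb}) gives
\[
\bigl|nF(u)-F[\rho_n,T_n]-F[\rho_n,M_n]\bigr|\le C\delta n+o(n).
\]
Together with Claims 3 and 4, this proves (\ref{E:bulk}) for $M_n$.

For any other $\delta$-truncation, $\|\widetilde M_n-M_n\|=O(\sqrt n)$, and $\|\widetilde M_n-M_n\|_2\le3\delta\sqrt n$ for large $n$. Since $\|M_n\|_2\le(\|L\|_2+1)\sqrt n$, (\ref{E:small}) gives $F[\rho_n,2M_n]\le Cn$ for large $n$. A second application of (\ref{E:perturb}) proves the claim.

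\medskip
\emph{Claim 6: Let $v=[\sigma,N]$, and write $v^{\otimes n}=[\sigma_n,N_n]$. Suppose that there are Markov maps $\Psi_n$ from $\rho_n$ to $\sigma_n$ with $\|\Psi_n(L_n)-N_n\|_2=o(\sqrt n)$. Then $G(u)\ge G(v)$.}

Markov maps contract both norms, so $\Psi_n(M_n)$ is a $\delta$-truncation of $v$. By (A2), $F[\rho_n,M_n]\ge F[\sigma_n,\Psi_n(M_n)]$. Apply Claim 5 to $u$ and to $v$, and let $\delta\to0$. This proves the claim.

Taking $\Psi_n=\Psi^{\otimes n}$ shows that $G$ satisfies (A2).

\medskip
\emph{Claim 7: For each $\rho$, the function $L\mapsto G[\rho,L]$ is a quadratic form.}

We use the fluctuation operators of the quantum central limit theorem \cite{GVV}, but we need only one estimate, which we prove directly. Let $e_{jk}$ be the matrix units in an eigenbasis of $\rho$. Write each score as $L=L^0+L^1$, where $L^0$ contains the entries with $p_j=p_k$ and $L^1$ contains the others.

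Take two copies of the $n$-fold system. For a matrix $Y$ of the size of $\rho$, let $\alpha(Y)$ be $n^{-1/2}$ times the sum of $Y-\rho(Y)$ over the $n$ factors of the first copy. Define $\beta(Y)$ in the same way on the second copy. Then $\alpha(Y)$ commutes with $\beta(Y')$, and $\|\alpha(Y)\beta(Y')\|_2$ does not depend on $n$. Also
\begin{equation}
\label{E:ccr}
\alpha(Y)\alpha(Y')-\alpha(Y')\alpha(Y)=\rho(YY'-Y'Y)+n^{-1/2}\alpha(YY'-Y'Y),
\end{equation}
and likewise for $\beta$. Define
\[
K=\sum_{j,k:\,p_j\ne p_k}\frac{\alpha(e_{jk})\beta(e_{kj})}{p_j-p_k}.
\]
Then $K^*=-K$. Conjugation by $\rho_n\otimes\rho_n$ multiplies the two factors of each term by $p_j/p_k$ and $p_k/p_j$. So the unitaries $e^{\theta K}$ commute with this state.

For scores $L$ and $N$ at $\rho$, put $\Gamma(L,N)=\alpha(L)+\beta(N)$. Since $\rho(e_{jk}L-Le_{jk})=(p_j-p_k)L_{kj}$, equation (\ref{E:ccr}) gives
\begin{equation}
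\label{E:generator}
\bigl\|K\Gamma(L,N)-\Gamma(L,N)K-\Gamma(-N^1,L^1)\bigr\|_2=O(n^{-1/2}),
\end{equation}
uniformly for bounded $L$ and $N$. Put
\[
L(\theta)=L^0+L^1\cos\theta-N^1\sin\theta,\qquad N(\theta)=N^0+L^1\sin\theta+N^1\cos\theta .
\]
By (\ref{E:generator}), the derivative in $\theta$ of $e^{-\theta K}\Gamma(L(\theta),N(\theta))e^{\theta K}$ is $O(n^{-1/2})$ in $\|\cdot\|_2$. Integrating, we obtain
\[
\bigl\|e^{\theta K}\Gamma(L,N)e^{-\theta K}-\Gamma(L(\theta),N(\theta))\bigr\|_2=O(n^{-1/2})
\]
for each fixed $\theta$. Now $\sqrt n\,\Gamma(L,N)$ is the score of the $n$-fold IID extension of $[\rho,L]\otimes[\rho,N]$. So Claim 6 applies to conjugation by $e^{\theta K}$ and to its inverse. Omitting $\rho$ from the notation, we conclude that
\[
G[L]+G[N]=G[L(\theta)]+G[N(\theta)].
\]

Taking $N=0$ and $\theta=\pi/2$ gives $G[L]=G[L^0]+G[L^1]$. The first term is $c\rho((L^0)^2)$, because $L^0$ commutes with $\rho$. On the subspace where $L^0=N^0=0$, take $\theta=\pi/4$. The case $N=0$ gives $G[L]=2G[L/\sqrt2]$, and the general case then gives
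\[
G[L+N]+G[L-N]=2G[L]+2G[N].
\]
A continuous solution of the parallelogram identity is a quadratic form, so the claim holds.

\medskip
It remains to identify $G$. By monotonicity and Lemma \ref{L:order}(a), $0\le G[\rho,L]\le c\rho(L^2)$. So $G=0$ if $c=0$. If $c>0$, then $G$ is positive definite by Lemma \ref{L:order}(c).

To see that $G$ is continuous in the base-point, suppose that $\rho'\ge(1-\epsilon)\rho$ with $0<\epsilon<1$. Then $\rho'=(1-\epsilon)\rho+\epsilon\tau$ for some state $\tau$. The channel $A\mapsto(1-\epsilon)A+\epsilon(\tr A)\tau$ gives $(1-\epsilon)^2G(\rho',X)\le G(\rho,X)$. When $\rho'$ is close to $\rho$, this applies with small $\epsilon$, and also with $\rho$ and $\rho'$ exchanged.

For $c>0$ and Hermitian $A$, define
\[
K_\rho(A,A)=G(\rho,A-(\tr A)\rho)+c(\tr A)^2,
\]
and extend this real inner product sesquilinearly to all matrices. It is continuous in $\rho$. It is monotone, because channels preserve traces and adjoints. Petz's theorem and the identity $g_s=g_{1-s}$ now give $G=\int_{[0,1/2]}g_s\,d\nu$. This proves (\ref{E:LK}).

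For uniqueness, restrict (\ref{E:LK}) to classical vectors. By Proposition \ref{P:classical}, this determines $m$, $c_\pm$ and the mass of $\nu$. So $F$ determines $\int g_s\,d\nu$. If $\rho=\operatorname{diag}(1+r,1-r)/2$ with $|r|<1$ and $X=e_{12}+e_{21}$, then $g_s(\rho,X)=4/(1-(1-2s)^2r^2)$. Expanding in $r$ gives every moment of $(1-2s)^2$ under $\nu$, and these moments determine $\nu$.
\end{proof}

\section{Extensions to other composition laws and to channels}
\label{S:ext}

\subsection{Arbitrary composition laws}

A \emph{monotone length} is a function $h\ge0$ on tangent vectors that is not identically zero, satisfies (A2), and has $h(au)=|a|h(u)$ for all real $a$. We do not assume the triangle inequality. We say that $h$ has a \emph{composition law} if $h(u\otimes v)=\phi(h(u),h(v))$ for all $u$ and $v$, for some function $\phi$.

\begin{theorem}
\label{T:lengths}
The monotone lengths with a composition law are exactly the following. In each case, $\phi(a,b)=(a^p+b^p)^{1/p}$ and $h$ is a norm on every tangent space.
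\begin{enumerate}
\item[(i)] For $p=2$, the Petz metrics: $h(u)^2=\int_{[0,1/2]}g_s(u)\,\nu(ds)$, with $\nu$ finite, positive and non-zero.
\item[(ii)] For $1<p<2$, the positive multiples of
\[
h_p(\rho,X)=\left(\int_{-\infty}^\infty\log\tr\exp\bigl(\log\rho+t\rho^{-1/2}X\rho^{-1/2}\bigr)\frac{dt}{|t|^{1+p}}\right)^{1/p}.
\]
\item[(iii)] For $p=1$, the positive multiples of $h_1[\rho,L]=\lambda_{\max}(L)-\lambda_{\min}(L)$.
\end{enumerate}
\end{theorem}

The norm $h_1$ is the infinitesimal form of Hilbert's projective metric \cite{RKW}.

\begin{proof}
We first find $\phi$, by an argument that goes back to Bohnenblust \cite{Bohn}. Lemma \ref{L:order}(a) shows that $h(z)>0$, so we may assume $h(z)=1$. Then $\phi(a,b)=h(az\otimes bz)$, so $\phi$ is homogeneous and non-decreasing in each variable. Put $b_n=h(z^{\otimes n})$. Since $u$ and $h(u)z$ have equal lengths, so do their IID extensions. Thus $h(u^{\otimes n})=b_nh(u)$, and in particular $b_{jk}=b_jb_k$.

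The sequence $b_n$ is non-decreasing, and it is unbounded by Lemma \ref{L:order}(c). Comparing powers of $n$ with powers of $2$ shows that $b_n=n^{1/p}$ for some $0<p<\infty$. Therefore $\phi(j^{1/p},k^{1/p})=(j+k)^{1/p}$ for positive integers $j$ and $k$. Homogeneity and monotonicity give the stated formula for $\phi$.

So Theorem \ref{T:main} applies to $F=h^p$. For $a>0$, the function $u\mapsto F(au)$ is represented by $a^2\nu$, the image of $m$ under $t\mapsto at$, and $ac_\pm$. By uniqueness, these equal $a^p\nu$, $a^pm$ and $a^pc_\pm$. Similarly, $F(-u)=F(u)$ shows that $m$ is symmetric and $c_+=c_-$. Hence $\nu=0$ unless $p=2$, and $c_\pm=0$ unless $p=1$. Also $m((r,\infty))=r^{-p}m((1,\infty))$, so $m$ is a multiple of $|t|^{-1-p}dt$. Since $m$ integrates $\min(t^2,|t|)$, it vanishes unless $1<p<2$. This leaves exactly (i)--(iii).

Conversely, in each case $h^p$ is homogeneous of degree $p$, and it is additive and monotone by Theorem \ref{T:main}. It is convex by Lemma \ref{L:convex} and positive on non-zero vectors by Lemma \ref{L:order}(c). So $h$ is a norm.
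\end{proof}

\subsection{Channels between IID extensions}

\begin{theorem}
\label{T:rate}
Let $u$ and $v$ be non-zero tangent vectors.
\begin{enumerate}
\item[(a)] Suppose that $g_s(u)>g_s(v)$ for all $s\in[0,1/2]$, that $\psi_u(t)>\psi_v(t)$ for all real $t\ne0$, and that $\lambda_\pm(u)>\lambda_\pm(v)$. Then $u^{\otimes n}\succeq v^{\otimes n}$ for all large $n$. The corresponding weak inequalities are necessary for this relation to hold for any $n$.
\item[(b)] Put
\[
R(u,v)=\min\left\{\inf_{0\le s\le1/2}\frac{g_s(u)}{g_s(v)},\ \inf_{t\ne0}\frac{\psi_u(t)}{\psi_v(t)}\right\}.
\]
The relation $u^{\otimes n}\succeq v^{\otimes\lfloor rn\rfloor}$ holds for all large $n$ if $0<r<R(u,v)$, and it fails for all large $n$ if $r>R(u,v)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The necessity statements follow from additivity and monotonicity. For sufficiency, we combine Theorem \ref{T:main} with the Hahn--Banach argument for ordered monoids, as in Fritz \cite{Fritz}.

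Take the rational vector space with one basis element $\langle x\rangle$ for each tangent vector $x$. Let $\mathcal C$ be the cone generated by the elements $\langle x\rangle-\langle y\rangle$ with $x\succeq y$ and the elements $\pm(\langle x\otimes y\rangle-\langle x\rangle-\langle y\rangle)$. Define
\[
N(\zeta)=\inf\{r\in\mathbb Q: r\langle z\rangle-\zeta\in\mathcal C\}.
\]
The set on the right is non-empty, because each $\langle x\rangle$ lies in $\mathcal C$ and each $x$ is dominated by an IID extension of $z$. It is bounded below, as one sees by applying $g_0$. So $N$ is finite and sublinear.

By the Hahn--Banach theorem, there is a real-valued, rational-linear $F\le N$ that agrees with $N$ at $\langle v\rangle-\langle u\rangle$. This $F$ is non-negative on $\mathcal C$ and has $F\langle z\rangle=1$. It therefore defines a non-zero function that satisfies (A1) and (A2). Theorem \ref{T:main} and the hypotheses of (a) give $F\langle v\rangle<F\langle u\rangle$. So $\langle u\rangle-\langle v\rangle-r\langle z\rangle\in\mathcal C$ for some rational $r>0$.

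Each generator of $\mathcal C$ is a difference of two formal sums, where the product of the terms in the first sum dominates the product of the terms in the second. Clear denominators, move negative terms to the other side, and take products. This gives integers $j,k\ge1$ and a tangent vector $x$ with
\[
u^{\otimes j}\otimes x\succeq v^{\otimes j}\otimes z^{\otimes k}\otimes x .
\]
Choose $l$ with $u^{\otimes l}\succeq x$, and put $q=\lfloor(n-l)/j\rfloor$. For large $n$ we have $z^{\otimes kq}\succeq v^{\otimes(l+j)}$. Using the last display $q$ times, we get
\[
u^{\otimes n}\succeq u^{\otimes jq}\otimes x\succeq v^{\otimes jq}\otimes z^{\otimes kq}\succeq v^{\otimes n},
\]
which proves (a).

For (b), choose positive integers $a$ and $b$ with $r<a/b<R(u,v)$. Then (a) applies to $u^{\otimes b}$ and $v^{\otimes a}$, and $a\lfloor n/b\rfloor\ge rn$ for large $n$.
\end{proof}

\begin{corollary}
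\label{C:iid}
A real-valued function $F$ on tangent vectors satisfies (A2) and $F(u^{\otimes n})=nF(u)$ for all $u$ and $n$ if and only if it has the following property for every $r>0$: whenever $g_s(u)\ge rg_s(v)$ for all $s$ and $\psi_u\ge r\psi_v$, we have $F(u)\ge rF(v)$.
\end{corollary}

\begin{proof}
The property gives (A2) when $r=1$, and it gives the IID condition when $r=n$ and $r=1/n$. Conversely, the two conditions imply that $F\ge0$ and that $F$ vanishes on zero vectors. So we may assume that $v$, and hence $u$, is non-zero. For $0<r'<r$, Theorem \ref{T:rate}(b) gives $nF(u)\ge\lfloor r'n\rfloor F(v)$ for large $n$. Let $n\to\infty$ and then $r'\to r$.
\end{proof}

\section{Discussion}
\label{S:discussion}

The proof of Theorem \ref{T:main} can be summarised as follows. The score of $n$ independent copies carries information on two scales, in typical fluctuations of size $\sqrt n$ and in rare deviations of size $n$. We introduce a second system that carries no information, and we exchange the two systems only when both are typical. This leaves the rare deviations on one system and moves the typical fluctuations to the other, so an additive function splits into two terms. The rare deviations can be bounded above and below by classical experiments with almost the same exponential rates. Their contribution is therefore fixed by the classical values of $F$. The typical fluctuations can be approximately rotated without changing the base-point, and this forces their contribution to be quadratic. That rotation plays the role of the orthogonal symmetry of the normal distribution in Dowty's argument.

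This explains the special position of Riemannian geometry in Theorem \ref{T:lengths}. A monotone length with a composition law grows like $n^{1/p}$ under IID extension, where $1\le p\le2$. The slowest possible growth is the central limit scaling $\sqrt n$. It is the only scaling at which the length comes from an inner product, and the only one at which the classical length has more than one quantum extension of this kind.

Our results are limited to faithful states of finite-dimensional systems and to one tangent direction at a time. They also require $F$ to be defined on all such systems, so they do not contain Dowty's theorem, which concerns a single exponential family and its derived families. For models with several parameters, the one-dimensional description of the convex order used in the appendix is not available, and we have not determined the additive monotone functions in that case.

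\appendix

\section{The commutative case}
\label{S:classical}

We prove Proposition \ref{P:classical} by adapting the method of \cite{MPST1,MPST2} to the convex order. All random variables below take finitely many values and have mean zero, unless stated otherwise.

\medskip
\emph{Step 1: If $\psi_U\ge\psi_V$ then $F(U)\ge F(V)$.}

We may assume that $V\ne0$. Adding an independent copy of $\epsilon z$ to $U$, with $0<\epsilon<1$, changes $F(U)$ by at most $\epsilon F(z)$, by Lemma \ref{L:convex}. So we may also assume that
\[
\psi_U(t)>\psi_V(t)\ \ (t\ne0),\qquad\Var U>\Var V,\qquad\lambda_\pm(U)>\lambda_\pm(V).
\]
Let $U_n$ and $V_n$ be sums of $n$ independent copies. By (A1) and (A2), it suffices to show that, for large $n$,
\begin{equation}
\label{E:stoploss}
\E(U_n-a)_+\ge\E(V_n-a)_+\quad\text{for all }a\in\R.
\end{equation}
The case $a<0$ follows from the case $a\ge0$ for $-U$ and $-V$. So suppose that (\ref{E:stoploss}) fails at $a_n\ge0$ for infinitely many $n$. Then $a_n<n\lambda_+(V)$. We will use the bound
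\begin{equation}
\label{E:chernoff}
\E(V_n-a_n)_+\le t^{-1}\exp\bigl(n\psi_V(t)-ta_n\bigr),\qquad t>0.
\end{equation}
Along a subsequence, one of three cases holds.

Suppose that $a_n/\sqrt n$ has a finite limit. By the central limit theorem and uniform integrability, the two sides of (\ref{E:stoploss}), divided by $\sqrt n$, converge to the corresponding normal expectations. The left limit is strictly larger, since $\Var U>\Var V$.

Suppose that $a_n/\sqrt n\to\infty$ and $a_n/n\to0$. The moderate deviation principle \cite[Thm.\ 3.7.1]{DZ} gives
\[
\E(U_n-a_n)_+\ge\sqrt n\,\Pr(U_n\ge a_n+\sqrt n)=\sqrt n\exp\left(-\frac{(1+o(1))a_n^2}{2n\Var U}\right).
\]
With $t=a_n/(n\Var V)$, we have $t^{-1}\le\sqrt n$ for large $n$. So (\ref{E:chernoff}) gives an upper bound of the same form with $\Var V$ in place of $\Var U$, and this is eventually smaller.

Finally, suppose that $a_n/n\to a>0$. Since $a<\lambda_+(U)$, the function $ta-\psi_U(t)$ attains its maximum at some finite $t>0$. At this $t$, Cram\'er's theorem \cite[Thm.\ 2.2.3]{DZ} gives
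\[
\E(U_n-a_n)_+\ge\Pr(U_n\ge a_n+1)=\exp\bigl(n\psi_U(t)-nta+o(n)\bigr).
\]
This eventually exceeds the right-hand side of (\ref{E:chernoff}). Each case is a contradiction, so Step 1 is proved.

\medskip
\emph{Step 2: Existence of $\mu$.}

The functions $f=(k_U-k_V)/n$ form a rational subspace of $C[-\infty,\infty]$ that contains $k_z=1$. Put $\varphi(f)=(F(U)-F(V))/n$. If $f\le j/l$ for positive integers $j$ and $l$, then $lk_U\le lk_V+jnk_z$. Step 1 and (A1) give $(F(U)-F(V))/n\le(j/l)F(z)$. It follows that $\varphi$ is well defined and rational-linear, with $|\varphi(f)|\le F(z)\|f\|_\infty$.

Extend $\varphi$ by continuity to the closure, which is a real subspace, and then to $C[-\infty,\infty]$ by the Hahn--Banach theorem. The extension has norm $F(z)=\varphi(1)$, so it is positive. The Riesz representation theorem gives $\mu$.

\medskip
\emph{Step 3: Uniqueness of $\mu$.}

Fix $b>0$. Let $I_n$ be the indicator of an event with probability $e^{-nb}$, and put $Y_n=n(I_n-e^{-nb})$. Then $\psi_{Y_n}(t)/n\to(t-b)_+$ for real $t$. The values of $k_{Y_n}/n$ at $-\infty$, $0$ and $+\infty$ tend to $0$, $0$ and $1$. The functions $k_{Y_n}/n$ are uniformly bounded, since $\psi_{Y_n}(t)\le n|t|$ for all $t$, and
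\[
\psi_{Y_n}(t)\le e^{-nb}(e^{nt}-1-nt)\le n^2t^2e^{-nb/2}\quad\text{for }|t|\le b/2 .
\]
Therefore
\[
\lim_{n\to\infty}\frac{F(Y_n)}n=\mu(\{+\infty\})+\int_{(0,\infty)}\frac{(t-b)_+}{\log\cosh t}\,\mu(dt).
\]
The second distributional derivative in $b$ determines $\mu$ on $(0,\infty)$, and the formula then determines $\mu(\{+\infty\})$. Replacing $Y_n$ by $-Y_n$ determines $\mu$ on $[-\infty,0)$. The total mass is $F(z)$, which determines $\mu(\{0\})$. \qed

\end{document}
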